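# THE EXACT CONVERGENCE ORDER OF THE MODIFIED TRUST REGION METHOD UNDER HÖLDERIAN ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified trust region method for $F(x)=0$ takes $m$ steps with each Jacobian, using radii $\mu_k\|F\|^\delta$ with $\mu_k\le M$. Suppose that, near a solution, the Jacobian is Hölderian continuous of order $v$ and a Hölderian error bound of order $\gamma>1/(1+v)$ holds. We determine the worst-case local convergence rate for every $m\ge1$ and $\delta>0$, and find that it does not depend on $\gamma$. For the usual choice $m=2$, the rate is linear if $\delta\le 1/(1+v)$, of order $\delta v+\delta^2(1+v)$ if $1/(1+v)<\delta<1$, and sublinear if $\delta>1$. For $\delta=1$, the order is $1+2v$ if $M$ reaches an explicit threshold, and the rate is linear otherwise. Examples show that these rates and the restriction on $\gamma$ are sharp. For smaller $\gamma$ and $\delta\ge 1/(1+v)$, we prove local convergence at a polynomial rate under a linearized error bound, which holds with some order at every zero of a real analytic map.

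*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, modified trust region method, Hölderian error bound, exact convergence order.

## 1. Introduction

We study the numerical solution of

$$F(x)=0 \tag{1}$$

for a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$ with Jacobian $J$. The solution set $X^*$ is assumed nonempty, and its points need not be isolated. Norms are Euclidean, and $N(x^*,b)$ is the closed ball with centre $x^*$ and radius $b$. At an iterate $x_k$ we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

Fan [5] proposed to compute the trial step from

$$\min_d\ \|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\mu_k\|F_k\|^\delta, \tag{2}$$

where $\mu_k\le M$ is adjusted by a ratio test. For a Lipschitz Jacobian and $1/2<\delta<1$, this method has order $2\delta$ under the local error bound condition of [16]. Fan and Pan [9] obtained quadratic convergence with a radius proportional to $\|F_k\|$. The modified trust region method of Fan and Lu [8] follows (2) by a second step with the same Jacobian, which raises the order to $\delta+2\delta^2$.

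Ma and Fan [11] analysed the modified method under the following weaker conditions.

**Definition 1.1.** Let $x^*\in X^*$ and $v,\gamma\in(0,1]$. The Jacobian is *Hölderian continuous of order $v$* on $N(x^*,b)$ if, for some $L>0$,

$$\|J(x)-J(y)\|\le L\|x-y\|^v,\qquad x,y\in N(x^*,b). \tag{3}$$

A *Hölderian error bound of order $\gamma$* holds there if, for some $\kappa>0$,

$$\kappa\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad x\in N(x^*,b). \tag{4}$$

The case $\gamma=1$ is the local error bound condition.

Assuming that the iterates stay near $x^*$ and approach $X^*$, Theorem 3.3 of [11] gives the order

$$\delta\gamma v+\delta^2\gamma^2(1+v)\qquad\text{for}\qquad \frac1{\gamma(1+v)}<\delta<\gamma. \tag{5}$$

This range of $\delta$ is empty unless $\gamma>(1+v)^{-1/2}$. Levenberg-Marquardt methods have been studied under Hölderian error bounds in [2, 14, 15], and their two-step version in [17], also with orders that depend on $\gamma$.

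We leave the method unchanged and determine its worst-case rate. We allow any number $m\ge1$ of steps per Jacobian, as in Shamanskii's method [13] and the Levenberg-Marquardt methods of [6, 7]. Put

$$a_j=\sum_{i=0}^{j-1}\delta^i,\qquad q_j=1+\big(\delta(1+v)-1\big)a_j, \tag{6}$$

so that $q_1=\delta(1+v)$ and $q_2=\delta v+\delta^2(1+v)$. Suppose that (3) and (4) hold with $\gamma>1/(1+v)$, and that $x^*$ is an accumulation point of the iterates. Let $\sigma$ be the smallest positive singular value of $J(x^*)$. We prove that $x_k\to x^*$, with the following worst-case rates.

| Parameters | Rate |
|---|---|
| $0<\delta\le 1/(1+v)$ | R-linear |
| $1/(1+v)<\delta<1$ | Q-order $q_m$ |
| $\delta=1$, $M\sigma\ge1$ | Q-order $1+mv$ |
| $\delta=1$, $M\sigma<1$ | Q-linear in the residual, with factor $(1-M\sigma)^m$ |
| $\delta>1$ | $k^{-1/(\delta-1)}$ |

Every line is attained. For $m=2$ and $\gamma<1$, the order is strictly higher than (5), and both parameter ranges are larger. For example, if $v=1$ and $\gamma=0.8$, then (5) is below $1.46$ for every admissible $\delta$, whereas the third line gives order $3$. For $\gamma=v=1$ and $m\le2$, the second line gives the orders of [5, 8]. We show that these cannot be improved, even for a polynomial system and an open set of starting points.

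Two earlier results are closely related to our arguments. Behling and Iusem [3] proved that the local error bound makes $X^*$ locally a manifold. Lemma 3.2 recovers the local error bound from (3) and (4) when $\gamma>1/(1+v)$. Rebjock and Boumal [12] showed that exact trust region steps for a Newton model can behave badly near nonisolated minima. Our lower bounds rest on a related effect, namely long steps along $X^*$.

Section 2 states the algorithm and proves convergence of the iterates under a condition that also allows $\gamma\le1/(1+v)$. Section 3 establishes the rates in the table, and Section 4 shows that they are sharp. Section 5 concludes.

## 2. The algorithm and convergence of the iterates

The following algorithm is the method of [8, 11] when $m=2$, and that of [5] when $m=1$.

**Algorithm 2.1.** (The modified trust region algorithm with $m$ steps)

*Step 0.* Choose $x_1\in\mathbb R^n$, $m\ge1$, $\delta>0$, $0<c_0<c_1<c_2<1$, $0<c_3<1<c_4$ and $0<\mu_1\le M$. Let $k:=1$.

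*Step 1.* Stop if $J_k^TF_k=0$. Otherwise let $y_{k,0}=x_k$. For $j=0,\dots,m-1$, let $d_{k,j}$ be any solution of

$$\min_d\ \|F(y_{k,j})+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\mu_k\|F(y_{k,j})\|^\delta, \tag{7}$$

and let $y_{k,j+1}=y_{k,j}+d_{k,j}$.

*Step 2.* Compute $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

$$\mathrm{Ared}_k=\|F_k\|^2-\|F(y_{k,m})\|^2,$$

$$\mathrm{Pred}_k=\sum_{j=0}^{m-1}\big(\|F(y_{k,j})\|^2-\|F(y_{k,j})+J_kd_{k,j}\|^2\big).$$

Let

$$x_{k+1}=\begin{cases}y_{k,m},& r_k\ge c_0,\\ x_k,& r_k<c_0,\end{cases}\qquad
\mu_{k+1}=\begin{cases}c_3\mu_k,& r_k<c_1,\\ \mu_k,& c_1\le r_k\le c_2,\\ \min\{c_4\mu_k,M\},& r_k>c_2.\end{cases}$$

*Step 3.* Increase $k$ by one and return to Step 1.

Write $e_k=\|F_k\|$ and $\Delta_k=\mu_ke_k^\delta$. Within one iteration we abbreviate $y_j=y_{k,j}$, $d_j=d_{k,j}$ and $f_j=\|F(y_j)\|$. The radius in (7) is then $\Delta_k(f_j/e_k)^\delta$. Each term of $\mathrm{Pred}_k$ is nonnegative and the first is positive, so $\{e_k\}$ is nonincreasing.

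The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. The relation $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$.

Under (3), $F$ has a Lipschitz constant $K$ on $N(x^*,b)$. Integrating along a segment gives

$$\|F(y+d)-F(y)-J(x)d\|\le L(\|y-x\|+\|d\|)^v\|d\| \tag{8}$$

for $x,y,y+d\in N(x^*,b)$. When $y=x$, the constant $L$ may be replaced by $L/(1+v)$.

**Definition 2.2.** A *linearized error bound of order $\gamma\in(0,1]$* holds on $N(x^*,b)$ if there are $\kappa_1>0$ and $\omega\in(0,1)$ such that

$$\min_{\|d\|\le\kappa_1\|F(x)\|^\gamma}\|F(x)+J(x)d\|\le\omega\|F(x)\|,\qquad x\in N(x^*,b). \tag{9}$$

For example, $F(x)=(|x_1|^{t_1},\dots,|x_n|^{t_n})$ with $t_i>1$ satisfies (9) near $0$ with $\gamma=1/\max_i t_i$, by taking $d_i=-x_i/t_i$. Maps of this type motivate [11], but they have $\gamma\le1/(1+v)$ and are not covered by (5).

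**Proposition 2.3.** *Let $x^*\in X^*$.*

(a) *Suppose that (3) and (4) hold, and that either $\gamma>1/(1+v)$, or $\gamma=1/(1+v)$ and $\kappa^{1+v}>L/(1+v)$. Then (9) holds near $x^*$ with the same $\gamma$.*

(b) *If $F$ is real analytic near $x^*$, then (9) holds near $x^*$ with some $\gamma\in(0,1]$.*

*Proof.* (a) Let $\bar x$ be a nearest solution to $x$, and let $d=\bar x-x$. For $x$ near $x^*$ we have $\|d\|\le\|F(x)\|^\gamma/\kappa$ and

$$\|F(x)+J(x)d\|\le\frac{L}{(1+v)\kappa^{1+v}}\|F(x)\|^{\gamma(1+v)}.$$

This gives (9) in both cases.

(b) We use the gradient inequality of Łojasiewicz [10]: near a zero of a real analytic function $\Phi$, one has $\|\nabla\Phi\|\ge c|\Phi|^{1-\gamma}$ for some $c>0$ and $\gamma\in(0,1)$.

Apply it to $\Phi(x,w)=w^TF(x)$ at each point $(x^*,w)$ with $\|w\|=1$. By compactness of the sphere, there are $c$ and $\gamma$ such that

$$\|J(x)^Tw\|+\|F(x)\|\ge c\,|w^TF(x)|^{1-\gamma}$$

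for all unit vectors $w$ and all $x$ near $x^*$. On a smaller neighbourhood, it follows that for some $\kappa_1>0$,

$$w^TF(x)\ge\tfrac12\|F(x)\|\quad\Longrightarrow\quad\kappa_1\|J(x)^Tw\|\ge\|F(x)\|^{1-\gamma}. \tag{10}$$

Let $\Delta=\kappa_1\|F(x)\|^\gamma$, and let $d$ attain the minimum in (9). Suppose that $z=F(x)+J(x)d$ has $\|z\|>\frac12\|F(x)\|$, and put $w=z/\|z\|$. By first-order optimality, $d$ minimizes $w^TJ(x)d$ over the ball $\|d\|\le\Delta$. Hence

$$\|z\|=w^TF(x)-\Delta\|J(x)^Tw\|.$$

So the premise of (10) holds, and its conclusion gives $\|z\|\le0$. This contradiction proves (9) with $\omega=1/2$. $\square$

**Assumption 2.4.** Conditions (3) and (9) hold on $N(x^*,b)$ for some $x^*\in X^*$.

Put

$$\eta=\min\{\gamma,\delta^m\},\qquad \nu_0=\max\Big\{\frac1{1+v},\frac{1-\gamma}{v}\Big\},\qquad\nu=\max\{\delta,\nu_0\}.$$

**Lemma 2.5.** *Under Assumption 2.4, there are $b_1\in(0,b)$ and $\theta\in(0,1]$ with the following property. If $x_k\in N(x^*,b_1)$ and $F_k\ne0$, then $e_k\le1$, $J_k^TF_k\neq0$, and:*

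(i) $\mathrm{Pred}_k\ge c\,e_k\min\{\Delta_ke_k^{1-\gamma},e_k\}$;

(ii) *$y_0,\dots,y_m\in N(x^*,b)$ and $\sum_j\|d_j\|\le Ce_k^\eta$;*

(iii) *if $\Delta_k\le\max\{1,M\}e_k^{1/(1+v)}$, then $f_j\le Ce_k$ for all $j$, and $\sum_j\|d_j\|\le C\Delta_k$;*

(iv) *if $\Delta_k\le\theta e_k^{\nu_0}$, then $r_k>c_2$.*

*The constants do not depend on $x_k$ or on $\mu_k\in(0,M]$.*

*Proof.* For small $b_1$ we have $e_k\le Kb_1\le1$. By (9), $d=0$ does not minimize $\|F_k+J_kd\|$, so $J_k^TF_k\ne0$.

(i) Let $\hat d$ attain the minimum in (9) at $x_k$, and let $\tau=\min\{1,\Delta_k/(\kappa_1e_k^\gamma)\}$. Then $\tau\hat d$ is feasible for the first subproblem. By convexity,

$$\|F_k+J_kd_0\|\le(1-\tau(1-\omega))e_k.$$

Thus $\mathrm{Pred}_k\ge(1-\omega)\tau e_k^2$.

(ii) Let $\delta'=\min\{1,\delta\}$. As long as the points lie in $N(x^*,b)$ and $f_j\le1$, we have

$$\|d_j\|\le Mf_j^{\delta'},\qquad f_{j+1}\le(1+KM)f_j^{\delta'}.$$

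For small $b_1$, induction on $j$ shows that these conditions persist and that $\|d_j\|\le Ce_k^{(\delta')^{j+1}}\le Ce_k^\eta$.

(iii) Since $\|F(y_j)+J_kd_j\|\le f_j$, inequality (8) gives

$$f_{j+1}\le f_j+L\Big(\sum_{i\le j}\|d_i\|\Big)^{1+v}.$$

If $f_i\le Ce_k$ for $i\le j$, then $\|d_i\|\le\Delta_k(f_i/e_k)^\delta\le C\Delta_k$ for these $i$. Hence $f_{j+1}\le Ce_k+C\Delta_k^{1+v}\le Ce_k$, and the claim follows by induction.

(iv) Part (iii) applies because $\nu_0\ge1/(1+v)$. Together with (8), it yields

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le\sum_j\Big|\|F(y_j)+J_kd_j\|^2-f_{j+1}^2\Big|\le Ce_k\Delta_k^{1+v}.$$

By (i),

$$|r_k-1|\le C\max\{\Delta_k^ve_k^{\gamma-1},\ \Delta_k^{1+v}e_k^{-1}\}\le C\theta^v.$$

It remains to take $\theta$ small. $\square$

The next proof uses the finite-length argument of Łojasiewicz in its discrete form (cf. [1]).

**Theorem 2.6.** *Let Assumption 2.4 hold, and let $\max\{\gamma,\delta\}\ge1/(1+v)$. There is $b_2>0$ such that, if some iterate lies in $N(x^*,b_2)$, then Algorithm 2.1 either stops at a solution or converges to a solution $\hat x\in N(x^*,b_1)$. In the latter case $\|x_k-\hat x\|=O(\|F_k\|^\eta)$, and:*

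(i) *if $\nu\le\gamma$, then $\|F_k\|\to0$ R-linearly;*

(ii) *if $\nu>\gamma$, then $\|F_k\|=O(k^{-1/(\nu-\gamma)})$.*

*Proof.* Consider an accepted step from $x_k\in N(x^*,b_1)$. We have $2e_k(e_k-e_{k+1})\ge c_0\mathrm{Pred}_k$, so Lemma 2.5(i) gives

$$e_k-e_{k+1}\ge c\min\{\Delta_ke_k^{1-\gamma},e_k\}. \tag{11}$$

If $\Delta_k\le e_k^\gamma$, then $\Delta_k\le\max\{1,M\}e_k^{\max\{\gamma,\delta\}}$. Lemma 2.5(iii) therefore applies, and

$$\|x_{k+1}-x_k\|\le C\Delta_k\le Ce_k^{\gamma-1}(e_k-e_{k+1}).$$

If $\Delta_k>e_k^\gamma$, then $e_k-e_{k+1}\ge ce_k$, and we use Lemma 2.5(ii) instead. In both cases, by concavity of $t\mapsto t^\eta$,

$$\|x_{k+1}-x_k\|\le Ce_k^{\eta-1}(e_k-e_{k+1})\le C(e_k^\eta-e_{k+1}^\eta). \tag{12}$$

This also holds for rejected steps.

Choose $b_2$ with $b_2+C(Kb_2)^\eta<b_1$, and let $x_{k_0}\in N(x^*,b_2)$. Summing (12) shows inductively that all later iterates lie in $N(x^*,b_1)$. By Lemma 2.5, the algorithm can then stop only at a solution. If it does not stop, (12) shows that $x_k$ converges to a point $\hat x$ with $\|x_k-\hat x\|\le Ce_k^\eta$.

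Next we bound $\mu_k$ from below. Let $\chi_k=\mu_ke_k^{\delta-\nu}$. Since $\nu\ge\delta$, we have $\chi_{k+1}\ge\chi_k\mu_{k+1}/\mu_k$. If $\chi_k\le\theta$, then Lemma 2.5(iv) gives $\mu_{k+1}\ge\mu_k$. Otherwise $\chi_{k+1}\ge c_3\theta$. Hence

$$\mu_k\ge\min\{\chi_{k_0},c_3\theta\}\,e_k^{\nu-\delta},\qquad k\ge k_0. \tag{13}$$

From here on, constants may depend on the run. Put $\beta=\max\{0,\nu-\gamma\}$. By (11) and (13), each accepted step satisfies $e_k-e_{k+1}\ge ce_k^{1+\beta}$, where we may take $c<1$. If $\beta>0$, convexity turns this into $e_{k+1}^{-\beta}-e_k^{-\beta}\ge c\beta$.

Let $S$ be the number of accepted steps among the $l$ iterations starting at $k_0$. Then

$$e_{k_0+l}\le(1-c)^S\quad\text{if }\beta=0,\qquad e_{k_0+l}\le(c\beta S)^{-1/\beta}\quad\text{if }\beta>0. \tag{14}$$

Fix $\alpha\in(0,1)$ such that $\varrho=c_4^\alpha c_3^{1-\alpha}<1$. If $S\ge\alpha l$, then (14) gives the asserted bound. If $S<\alpha l$, then (13) gives

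$$c\,e_{k_0+l}^{\nu-\delta}\le\mu_{k_0+l}\le Mc_4^Sc_3^{l-S}\le M\varrho^l.$$

For $\nu=\delta$ this is impossible when $l$ is large. For $\nu>\delta$ it bounds $e_{k_0+l}$ by a decaying geometric sequence. This proves (i) and (ii), and in particular $\hat x\in X^*$. $\square$

By Proposition 2.3(b), Theorem 2.6 applies at every zero of a real analytic map whenever $\delta\ge1/2$, with no further error bound assumption.

## 3. Convergence rate of the algorithm

**Assumption 3.1.** Conditions (3) and (4) hold on $N(x^*,b)$ for some $x^*\in X^*$, and $\gamma>1/(1+v)$.

We first show that the exponent $\gamma$ can be raised to $1$. The precise constant is needed for the case $\delta=1$.

**Lemma 3.2.** *Let Assumption 3.1 hold. If $J(x^*)=0$, then $F$ vanishes near $x^*$. Otherwise, let $\sigma$ be the smallest positive singular value of $J(x^*)$. Then, for all $x$ near $x^*$,*

$$\operatorname{dist}(x,X^*)\le\big(\sigma^{-1}+C\|x-x^*\|^v\big)\|F(x)\|. \tag{15}$$

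*Proof.* Let the columns of $U$ and $W$ be orthonormal bases of the range and the kernel of $J(x^*)$, respectively. Define

$$\Psi(x)=\big(U^TF(x),\,W^T(x-x^*)\big).$$

The matrix $\Psi'(x^*)$ is nonsingular, so $\Psi$ has a local inverse $\Theta(s,u)$. Its derivative $\Theta'=(\Psi'\circ\Theta)^{-1}$ is Hölderian continuous of order $v$ near $0$. Moreover, $D_s\Theta(0)=J(x^*)^+U$, where $^+$ denotes the pseudoinverse.

We claim that $G(u)=F(\Theta(0,u))$ vanishes near $0$. This is trivial if the kernel is zero, so assume that it is not.

The derivative $G'$ is Hölderian continuous of order $v$. The columns of $G'(0)$ lie in the range of $U$, while $U^TG\equiv0$. Thus $G'(0)=0$ and $\|G(u)\|\le C\|u\|^{1+v}$.

For small $u$, a nearest solution to $\Theta(0,u)$ is close to $x^*$, so it has the form $\Theta(0,\bar u)$. By (4),

$$G(\bar u)=0,\qquad\|\bar u-u\|\le\|G(u)\|^\gamma/\kappa. \tag{16}$$

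We now use the penalization from Ekeland's variational principle [4]. Let $\epsilon=\gamma\kappa/2$, and let $\rho>0$ be small. Suppose that $G(u_0)\ne0$ for some $u_0$ with $\|u_0\|\le\rho/2$. Maximize

$$\|G(u)\|^\gamma-\epsilon\|u-u_0\|$$

over $\|u\|\le\rho$. This function is positive at $u_0$. On the boundary it is at most $C\rho^{\gamma(1+v)}-\epsilon\rho/2$, which is negative for small $\rho$.

Hence the maximum is attained at an interior point $u$ with $G(u)\neq0$. At this point, the gradient of $\|G\|^\gamma$ has norm at most $\epsilon$. With $w=G(u)/\|G(u)\|$, this means

$$\|G'(u)^Tw\|\le\tfrac\kappa2\|G(u)\|^{1-\gamma}.$$

Expanding $G$ at $u$ and using (16), we obtain

$$\begin{aligned}
0=w^TG(\bar u)&\ge\|G(u)\|-\|G'(u)^Tw\|\,\|\bar u-u\|-C\|\bar u-u\|^{1+v}\\
&\ge\|G(u)\|\Big(\tfrac12-C\|G(u)\|^{\gamma(1+v)-1}\Big).
\end{aligned}$$

The right-hand side is positive for small $\rho$. This contradiction proves the claim.

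If $J(x^*)=0$, the claim says that $F$ vanishes near $x^*$. Otherwise write $x=\Theta(s,u)$. Then $\Theta(0,u)\in X^*$ and $\|D_s\Theta(0)\|=\sigma^{-1}$, so

$$\operatorname{dist}(x,X^*)\le\|\Theta(s,u)-\Theta(0,u)\|\le\big(\sigma^{-1}+C\|(s,u)\|^v\big)\|s\|.$$

Since $\|s\|\le\|F(x)\|$ and $\|(s,u)\|\le C\|x-x^*\|$, we obtain (15). $\square$

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $x^*$ be an accumulation point of an infinite sequence $\{x_k\}$ generated by Algorithm 2.1. Then $J(x^*)\neq0$, $x_k\to x^*$ and $\operatorname{dist}(x_k,X^*)\asymp\|F_k\|$. Moreover, the following hold.*

(i) *If $0<\delta\le1/(1+v)$, then $\|F_k\|$ and $\|x_k-x^*\|$ converge to zero R-linearly.*

(ii) *If $1/(1+v)<\delta<1$, then*

$$\|F_{k+1}\|=O(\|F_k\|^{q_m}),\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{q_m}).$$

(iii) *If $\delta=1$, then $\|x_k-x^*\|\asymp\|F_k\|$ and*

$$\|F_{k+1}\|\le\big(\max\{0,1-M\sigma\}+O(\|F_k\|^v)\big)^m\|F_k\|.$$

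*In particular, the Q-order is at least $1+mv$ when $M\sigma\ge1$.*

(iv) *If $\delta>1$, then $\|x_k-x^*\|\asymp\|F_k\|\asymp k^{-1/(\delta-1)}$.*

*Proof.* The algorithm does not stop, so $F$ cannot vanish identically near $x^*$. Hence $J(x^*)\ne0$ and (15) holds. Together with the Lipschitz continuity of $F$, this gives $\operatorname{dist}(x,X^*)\asymp\|F(x)\|$ near $x^*$.

By Proposition 2.3(a), Assumption 2.4 holds on a smaller ball with order $1$. We use Section 2 with this order, so $\nu_0=1/(1+v)$. Theorem 2.6 shows that the sequence converges, necessarily to $x^*$. It also gives (i).

Now let $\delta>1/(1+v)$. For large $k$ we have $\Delta_k\le Me_k^\delta\le\theta e_k^{\nu_0}$. By Lemma 2.5, for all large $k$,

$$\mu_k=M,\qquad x_{k+1}=y_m,\qquad f_j\le Ce_k,\qquad\sum_j\|d_j\|\le Ce_k^\delta. \tag{17}$$

Let $\bar y_j$ be a nearest solution to $y_j$. Put

$$\tau_j=\min\{1,\ Mf_j^\delta/\|\bar y_j-y_j\|\},$$

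with $\tau_j=1$ if $f_j=0$. Since $\tau_j(\bar y_j-y_j)$ is feasible for (7),

$$\|F(y_j)+J_kd_j\|\le(1-\tau_j)f_j+\tau_j\|F(y_j)+J_k(\bar y_j-y_j)\|.$$

Apply (8) to the steps $\bar y_j-y_j$ and $d_j$, and use $\|\bar y_j-y_j\|\le Cf_j$. This gives

$$f_{j+1}\le(1-\tau_j)f_j+C\big(\|y_j-x_k\|+f_j+\|d_j\|\big)^v\big(f_j+\|d_j\|\big). \tag{18}$$

(ii) Since $\delta<1$, we have $\tau_j=1$ for large $k$. By (6), $q_{j+1}=\delta(v+q_j)$, and $q_j>1$ for $j\ge1$. Let $h_k=e_k+\|d_0\|$, so that $h_k\le Ce_k^\delta$. We claim that

$$f_j\le Ch_k^{q_j/\delta},\qquad 1\le j\le m. \tag{19}$$

For $j=1$, this follows from (18). Suppose that it holds up to some $j<m$. Then

$$f_i+\|d_i\|\le Cf_i^\delta\le Ch_k^{q_i},\qquad 1\le i\le j.$$

Hence $\|y_j-x_k\|+f_j+\|d_j\|\le Ch_k$, and (18) gives $f_{j+1}\le Ch_k^{v+q_j}$. This proves (19). In particular,

$$e_{k+1}\le Ch_k^{q_m/\delta}\le Ce_k^{q_m}.$$

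The residuals thus decay superlinearly. Summing the step bounds in (17), we get

$$\|x_{k+1}-x^*\|\le Ce_{k+1}^\delta\le Ch_k^{q_m}.$$

On the other hand,

$$h_k\le(K+1)\|x_k-x^*\|+\|x_{k+1}-x^*\|+\sum_{j\ge1}\|d_j\|=(K+1)\|x_k-x^*\|+o(h_k).$$

So $h_k\le C\|x_k-x^*\|$, which proves the second estimate in (ii).

For $\delta\ge1$, relations (11) and (17) give

$$ce_k^\delta\le e_k-e_{k+1}\le K\|x_{k+1}-x_k\|\le Ce_k^\delta. \tag{20}$$

Hence $\|x_{k+1}-x_k\|\le C(e_k-e_{k+1})$. Summing, and using $e_k\le K\|x_k-x^*\|$, we obtain $\|x_k-x^*\|\asymp e_k$.

(iii) We now have $\|y_j-x^*\|\le Ce_k$ and $\|d_j\|\le Mf_j$. By (15),

$$\tau_j\ge\min\{1,M\sigma\}-Ce_k^v.$$

Therefore (18) becomes $f_{j+1}\le(\max\{0,1-M\sigma\}+Ce_k^v)f_j$. Applying this $m$ times proves (iii).

(iv) By (20), $e_{k+1}/e_k\to1$. The mean value theorem then gives $e_{k+1}^{1-\delta}-e_k^{1-\delta}\asymp1$, so $e_k^{1-\delta}\asymp k$. $\square$

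The hypothesis on the accumulation point is met locally. If $x_1$ is close enough to $x^*$, then Theorem 2.6 shows that the algorithm either stops at a solution or converges to a nearby solution. Assumption 3.1 holds at that limit too, so Theorem 3.3 applies there.

## 4. Sharpness of the convergence rate

The main task is the range $0<\delta<1$. Fix such a $\delta$, fix $v\in(0,1]$, and let the other parameters of Algorithm 2.1 be arbitrary. For $x=(t,s)\in\mathbb R^2$, define

$$F(x)=\big(g(x),\ (1+t)g(x)^2\big),\qquad g(x)=s-\varphi(t),\qquad\varphi(t)=\epsilon|t|^p, \tag{21}$$

where $p=\max\{1+v,1/\delta\}$ and $\epsilon>0$ is small.

Since $p\ge1+v$, condition (3) holds near $0$. Also $X^*=\{g=0\}$ and $\operatorname{dist}(x,X^*)\le|g(x)|\le\|F(x)\|$. So Assumption 3.1 holds at $0$ with $\gamma=1$. The second component of $F$ is very small, but it pushes every step to the boundary of the trust region, almost parallel to $X^*$.

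**Lemma 4.1.** *For every sufficiently small $\epsilon$, there is a neighbourhood of $0$ with the following property. Let $x_k=(t,s)\notin X^*$ lie in it, and let $\mu_k\in[\mu_1,M]$. If $p\neq2$, assume also that $|t|\le2\Delta_k$. Then each subproblem of the $k$-th iteration has a unique solution, $r_k>c_2$, and*

$$e_{k+1}\asymp e_k^{1+(\delta p-1)a_m},\qquad \tfrac78\Delta_k\le\|x_{k+1}-x_k\|\le\tfrac98\Delta_k,\qquad\Delta_{k+1}\le\tfrac18\Delta_k. \tag{22}$$

*Proof.* Write $e=e_k$, $\Delta=\Delta_k$, $y_j=(t_j,s_j)$, $g_j=g(y_j)$ and $\lambda_j=f_j/e$. Fix $\zeta\in(0,1/4]$ such that

$$(m+c_4)\zeta^\delta\le\tfrac18,\qquad\frac{1-\zeta^2}{1+m\zeta^2}>c_2. \tag{23}$$

Put $\vartheta=\epsilon\Delta^p/e$. Since $\delta p\ge1$, we have $\vartheta\le\epsilon M^p$ when $e\le1$. We take $\epsilon M^p\le1$.

Below, $o(1)$ refers to $x_k\to0$ with $\epsilon$ fixed, uniformly in $\mu_k$. We have $\delta<1$ and $\delta(p-1)=\max\{\delta v,1-\delta\}<1$, so

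$$e/\Delta=o(1),\qquad\Delta/\vartheta=o(1). \tag{24}$$

We prove by induction that

$$\lambda_j\asymp\vartheta^{a_j},\qquad\lambda_j\le\zeta\qquad(1\le j\le m), \tag{25}$$

where the constants in $\asymp$ depend only on $p$, $\delta$ and $m$. Note that $\lambda_0=1$ and $a_0=0$. Assume (25) up to the index $j$, where $0\le j<m$. All the points involved tend to $0$ with $x_k$, so $f_i=(1+o(1))|g_i|$.

*The step reaches the boundary.* Write a step as $d=(\alpha,\ \xi+\varphi'(t)\alpha)$. Then

$$F(y_j)+J_kd=\big(g_j+\xi,\ \ (1+t_j)g_j^2+2(1+t)g_0\xi+g_0^2\alpha\big). \tag{26}$$

Since $g_0\ne0$, the matrix $J_k$ is nonsingular and the subproblem has a unique solution. The vector (26) vanishes at $\xi=-g_j$ and $\alpha=\alpha^N$, where

$$\alpha^N=\frac{g_j}{g_0}\Big(2(1+t)-(1+t_j)\frac{g_j}{g_0}\Big).$$

For $j=0$ this equals $1+t$, and for $j\ge1$ we have $\lambda_j\le1/4$. In both cases $|\alpha^N|\ge\lambda_j/2$. The radius is $\Delta\lambda_j^\delta$, and $(1-\delta)a_j\le1$. Hence, by (24),

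$$\frac{|\alpha^N|}{\Delta\lambda_j^\delta}\ge\frac{\lambda_j^{1-\delta}}{2\Delta}\ge c\,\frac\vartheta\Delta\to\infty.$$

The unconstrained minimizer is therefore infeasible, and $\|d_j\|=\Delta\lambda_j^\delta$.

*The step is almost tangential.* Let $(\alpha_j,\xi_j)$ be the parameters of $d_j$. The step $(0,-g_j)$ is feasible, and for this step the norm of (26) is at most $Cef_j$. Thus

$$|g_j+\xi_j|\le Cef_j. \tag{27}$$

In particular, $\xi_j=o(\Delta\lambda_j^\delta)$. Since $\varphi'(t)=o(1)$, it follows that $|\alpha_j|=(1+o(1))\Delta\lambda_j^\delta$.

*The new residual.* By (21),

$$g_{j+1}=g_j+\xi_j-E_j,\qquad E_j=\int_{t_j}^{t_j+\alpha_j}\big(\varphi'(z)-\varphi'(t)\big)\,dz.$$

The function $\varphi'$ is strictly increasing. By homogeneity and compactness,

$$|\varphi'(z)-\varphi'(t)|\asymp\epsilon\Delta^{p-1}\quad\text{if}\quad|t|\le2\Delta\ \text{ and }\ \tfrac14\Delta\le|z-t|\le2\Delta, \tag{28}$$

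with constants depending only on $p$. For $p=2$, no restriction on $t$ is needed.

If $j=0$, the integrand is monotone and has one sign, and (28) applies on at least half of the interval. If $j\ge1$, then by (23) the interval of integration lies within $\Delta/8$ of $t_1$, and $|t_1-t|=(1+o(1))\Delta$. So the integrand has one sign, and (28) applies throughout. In both cases,

$$|E_j|\asymp\epsilon\Delta^p\lambda_j^\delta=\vartheta e\lambda_j^\delta.$$

By (24) and (27), $|g_j+\xi_j|/|E_j|\le Ce/\vartheta=o(1)$. Consequently,

$$\lambda_{j+1}\asymp\vartheta\lambda_j^\delta\asymp\vartheta^{a_{j+1}}.$$

In particular $\lambda_{j+1}\le C\epsilon M^p$, with $C$ independent of $\epsilon$. This is at most $\zeta$ for small $\epsilon$, which completes the proof of (25).

Now $\mathrm{Ared}_k\ge(1-\zeta^2)e^2$ and $\mathrm{Pred}_k\le(1+m\zeta^2)e^2$, so $r_k>c_2$ by (23). For fixed $\epsilon$ we have $\vartheta\asymp e^{\delta p-1}$, which gives the first relation in (22). The other two follow from (23), because

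$$\|d_0\|=\Delta,\qquad\sum_{j\ge1}\|d_j\|\le m\zeta^\delta\Delta,\qquad\Delta_{k+1}\le c_4\zeta^\delta\Delta.\qquad\square$$

**Theorem 4.2.** *Let $0<v\le1$ and $0<\delta<1$, and let the other parameters of Algorithm 2.1 be arbitrary. Put $q=\max\{1,q_m\}$. For the map (21) with $\epsilon$ small, there are starting points arbitrarily close to $0$ for which every subproblem has a unique solution, the algorithm does not stop, $x_k\to0$, and*

$$\|F_{k+1}\|\asymp\|F_k\|^q,\qquad\|x_{k+1}\|\asymp\|x_k\|^q. \tag{29}$$

*If $v=1$ and $\delta\ge1/2$, then $F$ is a polynomial map, and the first relation in (29) holds for every starting point near $0$ that is not a solution.*

*Proof.* By (6) and the choice of $p$, the exponent in (22) equals $q$. As long as Lemma 4.1 applies, we have $\mu_k=\min\{c_4^{k-1}\mu_1,M\}$, and the iterates stay within $2\Delta_1$ of $x_1$. If $p=2$, the lemma therefore applies at every iteration, for every $x_1\notin X^*$ near $0$. This proves the last assertion.

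In general, we must keep the first coordinate of $x_k$ in $[-2\Delta_k,2\Delta_k]$. Fix a small $\rho>0$, and consider the starting points

$$x_1(\tau)=(\tau,\ \varphi(\tau)+\rho),\qquad|\tau|\le3\mu_1\rho^\delta.$$

Let $T_k(\tau)$ be the first coordinate of $x_k$ divided by $\Delta_k$. We construct nested compact intervals $I_k$ such that $|T_i|\le2$ on $I_k$ for all $i\le k$, and $T_k$ equals $-2$ and $2$ at the left and right endpoints of $I_k$.

We have $\Delta_1=(1+o(1))\mu_1\rho^\delta$ as $\rho\to0$. So $T_1$ is below $-2$ at the left end of the range of $\tau$ and above $2$ at the right end. By continuity, $I_1$ exists.

Suppose that $I_k$ is given. For $\tau\in I_k$, Lemma 4.1 applies to the first $k$ iterations. All these steps are accepted, and the values $\mu_i$ do not depend on $\tau$. The solution of (7) depends continuously on the data when the Jacobian is nonsingular. Hence $T_{k+1}$ is continuous on $I_k$.

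At either endpoint of $I_k$, (22) shows that the first coordinate of $x_{k+1}$ has the same sign as that of $x_k$, and has modulus at least $\frac78\Delta_k\ge7\Delta_{k+1}$. So $T_{k+1}\le-7$ at the left endpoint and $T_{k+1}\ge7$ at the right endpoint. This yields $I_{k+1}\subset I_k$.

Take $\tau\in\bigcap_kI_k$. Then (22) holds for all $k$. Both $g(x_k)$ and the first coordinate of $x_k$ tend to zero, so $x_k\to0$. Summing the step lengths gives $\|x_k\|\le2\Delta_k$, and therefore

$$\|x_k\|\ge\|x_{k+1}-x_k\|-\|x_{k+1}\|\ge\tfrac58\Delta_k.$$

Thus $\|x_k\|\asymp e_k^\delta$, and (29) follows from (22). $\square$

Theorem 4.2 shows that parts (i) and (ii) of Theorem 3.3 are sharp. Since (29) holds at every iteration, the R-order cannot be improved either.

It also shows that additional steps have a limited effect. For $1/(1+v)<\delta<1$, we have

$$q_m<\frac{\delta v}{1-\delta}\qquad\text{for all }m.$$

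For instance, when $v=1$ and $\delta=2/3$, no number of steps per Jacobian guarantees quadratic convergence.

Part (iv) of Theorem 3.3 is already two-sided. The following scalar examples treat part (iii), the threshold on $\gamma$, and Theorem 2.6.

**Example 4.3.** Let $\delta=1$. If $M\sigma<1$, take $F(x)=\sigma x$. Once $\mu_k=M$, each iteration multiplies the residual by exactly $(1-M\sigma)^m$.

If $M\sigma\ge1$, take $F(x)=\sigma(x+|x|^{1+v})$ and a small $x_1>0$. By convexity, $0<y_{j+1}<y_j$ throughout. Since $J_k>\sigma\ge1/M$, the constraint in (7) is inactive once $\mu_k=M$. Then

$$y_{j+1}=y_j\,\frac{(1+v)x_k^v-y_j^v}{1+(1+v)x_k^v}\asymp y_jx_k^v.$$

Hence $x_{k+1}\asymp x_k^{1+mv}$.

**Example 4.4.** Let $F(x)=|x|^{1+v}(2+\sin(8\ln|x|))$, with $F(0)=0$. For $x\ne0$,

$$F'(x)=\operatorname{sgn}(x)|x|^v\big[(1+v)(2+\sin(8\ln|x|))+8\cos(8\ln|x|)\big].$$

We have $|F'(x)|\le C|x|^v$ and $|F''(x)|\le C|x|^{v-1}$, so (3) holds. Since $F(x)\ge|x|^{1+v}$, condition (4) holds near $0$ for every $\gamma\le1/(1+v)$.

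The bracket changes sign in every neighbourhood of $0$. So there are starting points arbitrarily close to the solution at which Algorithm 2.1 stops without solving (1). Thus, for $\gamma\le1/(1+v)$, conditions (3) and (4) alone do not imply local convergence to a solution.

**Example 4.5.** Let $F(x)=|x|^{1/\gamma}$ with $\gamma\le1/(1+v)$, which satisfies Assumption 2.4 at $0$. Let $\delta\ge(1-\gamma)/v$ and $\delta>\gamma$, so that $\nu=\delta$.

For $x_1\ne0$ near $0$, Lemma 2.5(iii) gives $|x_{k+1}-x_k|\le Ce_k^\delta=o(|x_k|)$. Hence $e_k-e_{k+1}\le Ce_k^{1+\delta-\gamma}$, and so $e_k\ge ck^{-1/(\delta-\gamma)}$. This matches Theorem 2.6(ii).

## 5. Conclusions

Under Hölderian continuity of order $v$ of the Jacobian and a Hölderian error bound of order $\gamma>1/(1+v)$, we have determined the worst-case local rate of the modified trust region method for every radius exponent $\delta$ and every number $m$ of steps per Jacobian. The rate does not depend on $\gamma$. The highest worst-case order is $1+mv$, and it is reached precisely when $\delta=1$ and $M\sigma\ge1$.

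For $\gamma\le1/(1+v)$, a further condition is necessary. The linearized error bound is sufficient when $\max\{\gamma,\delta\}\ge1/(1+v)$, and it covers all real analytic systems when $\delta\ge1/2$. Two questions remain open in this setting. We have not treated the case $\max\{\gamma,\delta\}<1/(1+v)$, and we do not know whether the rate in Theorem 2.6(ii) is sharp when $\delta<(1-\gamma)/v$.
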